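# Orthogonalized ALS Recovers Coherent Factors That the Tensor Power Method Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharan and Valiant analyzed Orthogonalized ALS (Orth-ALS) as a way of stopping parallel runs of the tensor power method from finding the same factor. Their guarantee therefore inherits the incoherence assumption of that method. We ask whether Orth-ALS can recover factors that the power method cannot find at all, and show that it can. When the $k$ factors share a few common directions, the first columns of Orth-ALS absorb those directions. Under a non-degeneracy condition, the remaining columns then recover all but $o(k)$ of the original factors from a random start. This takes $O(k\log k)$ iterations, however close the coherence is to 1. For example, if the factors have independent entries uniform on $[0,1]$ and $k\le d^{1-\delta}$, then Orth-ALS recovers all but $k^{o(1)}$ of them, while the power method leaves every factor in one step. We also show that the worst-case coherence threshold for the randomly initialized power method is $k^{-1+o(1)}$.

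## 1 Introduction

Global guarantees for iterative tensor decomposition usually assume that the factors are nearly orthogonal. Many factors of interest are far from orthogonal. Two long vectors with independent entries uniform on $[0,1]$ have cosine about $3/4$. Word embeddings share a mean and a few dominant directions (Mu and Viswanath, 2018). A standard hard test for decomposition software gives all pairs of factors the same large cosine (Tomasi and Bro, 2006), and ordinary alternating least squares (ALS) is observed to stall at cosine $0.9$ (Tuller et al., 2026).

Orth-ALS (Sharan and Valiant, 2017) maintains $k$ estimates, orthogonalizes them, and applies one step of the tensor power method to each. Its analysis shows that orthogonalization disturbs the power method very little when the coherence is $o(k^{-2})$. On this account, orthogonalization only removes duplicates. For strongly correlated factors, its authors suggest falling back on ordinary ALS.

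In this paper we ask: *can orthogonalization make recoverable a factor that the power method cannot recover from any start?*

The answer is yes, for factors whose correlation comes from a few shared directions. The power method is drawn to those directions, and so are the first columns of Orth-ALS. These columns recover no factor. However, every later column is kept orthogonal to them, and in their orthogonal complement the factors are nearly orthonormal. The power step that follows each orthogonalization then restores the part of the factor that was projected away. Thus Orth-ALS returns the original, coherent factors. It needs no centering, no whitening, and no knowledge of the number of shared directions.

With one shared direction, our result applies to the iteration of Sharan and Valiant, with periodic re-randomization as in their theorem. With several, it applies to generic instances when the three modes are updated in turn, as in ordinary ALS. With none, it improves their coherence requirement, for bounded weight ratio, from $o(k^{-2})$ to $k^{-1-\delta}$. For random factors it improves their rank bound from $o(d^{1/4})$ to $d^{1-\delta}$. The tensor need not be symmetric.

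Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the results. Section 5 explains the proof on an example, and the Appendix contains the full proofs.

## 2 Background and Related Work

### 2.1 Related Work on Tensor Decomposition

Noiseless tensors with linearly independent factors, including ours, can be decomposed by simultaneous diagonalization (Leurgans et al., 1993). Our subject is the behavior of a simple iteration, rather than polynomial-time solvability. For ordinary ALS, Hu et al. (2025) prove local convergence on orthogonal and incoherent tensors.

### 2.2 Orthogonalized Iterations

Sharan and Valiant prove recovery for symmetric tensors when $\gamma c_{\max}=o(k^{-2})$. Here $c_{\max}$ is the largest absolute cosine between two factors, and $\gamma$ is the ratio of the largest weight to the smallest. Wang and Lu (2017) and Huang et al. (2018) obtain faster convergence on orthogonal tensors after a spectral initialization.

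The closest work on correlated factors that we know is Seddik et al. (2023), who analyze and tune an orthogonalized deflation for a noisy tensor of rank two. We know of no earlier recovery guarantee for Orth-ALS or the power method in which the rank grows and the coherence stays bounded away from zero.

### 2.3 Tensor Power Method

The power method is Orth-ALS with a single column. Anandkumar et al. (2014) analyze it for incoherent factors with an SVD-based start. Sharan and Valiant treat a random start, both for centered random factors and for worst-case coherence $o(k^{-2})$. For fourth-order tensors, Sanjabi et al. (2019) allow coherence up to a small multiple of $1/k$, using polynomially many restarts.

Our proof uses the amplification of gaps by repeated squaring, as Sharan and Valiant do. It also uses the sign symmetry of a random start, which Chen et al. (2019) exploit in a different way for phase retrieval. Proposition 1 builds on the monotonicity argument for generic convergence of rank-one ALS (Wang and Chu, 2014).

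## 3 Notation

Let
$$T=\sum_{i=1}^k w_i\,A^{(1)}_i\otimes A^{(2)}_i\otimes A^{(3)}_i,\qquad A^{(m)}\in\mathbb R^{d\times k}.$$
The columns need not have unit norm. We omit the mode $m$ from statements that hold in each mode. With $\circ$ denoting the entrywise product,
$$T(\cdot,y,z)=A^{(1)}\varphi,\qquad \varphi=w\circ A^{(2)\top}y\circ A^{(3)\top}z.$$
We call $\varphi$ the *coefficient vector*.

An estimate *recovers factor $i$ with error $\kappa$* if, in each mode, it is a nonzero multiple of $A(e_i+\Delta)$ with $\Delta_i=0$ and $\|\Delta\|_1\le\kappa$. For factors of comparable norm this implies angular error $O(\kappa)$. Unlike angular error, it remains meaningful when all factors are nearly parallel.

We write $\Pi_J$ for the projector onto the coordinates in $J$. For a matrix $M$, $\|M\|$ is the operator norm, $\|M\|_{\rm row}$ is the largest Euclidean norm of a row, and $s_{\min}(M)$ is the least singular value. Limits are taken as $k\to\infty$. Constants may depend on parameters declared fixed, but not on $k$, $d$, or the strengths $\sigma_m$ below.

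## 4 Orth-ALS on Factors with Common Directions

**Algorithm.** Maintain $X^{(1)},X^{(2)},X^{(3)}\in\mathbb R^{d\times k}$. Let $Q^{(m)}$ be the Gram–Schmidt orthonormalization of $X^{(m)}$, completed arbitrarily if the rank drops. For $j=1,\dots,k$, *phase $j$* has two steps.

1. Redraw columns $j,\dots,k$ of all three matrices, independently and uniformly from the unit sphere.
2. Perform $\lceil 8\log_2k\rceil$ *sweeps*. A sweep sets $X^{(1)}_l=T(\cdot,Q^{(2)}_l,Q^{(3)}_l)$ for every $l$, and likewise in modes 2 and 3.

The output is the three matrices $X^{(m)}$. In the *simultaneous order*, the three updates use the matrices $Q^{(m)}$ from the previous sweep. This is Algorithm 1 of Sharan and Valiant. In the *sequential order*, each update uses the newest matrices, as in Huang et al. (2018).

**Model.** Fix $r\ge0$, $\gamma\ge1$ and $0<\delta\le1$. We assume the following.

- **(M1)** In each mode, $A^{(m)\top}A^{(m)}=\sigma_m^2Z^{(m)}Z^{(m)\top}+H^{(m)}$, where $Z^{(m)}\in\mathbb R^{k\times r}$, $\sigma_m\ge1$ is arbitrary, and $\|H^{(m)}-I\|\le\varepsilon$ with $k^{-1}\le\varepsilon\le k^{-\delta}$.
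- **(M2)** The weights lie in $[1,\gamma]$, and the rows $Z_i^{(m)}$ have norm at most $\gamma$. The empirical law of $(w_i,Z_i^{(1)},Z_i^{(2)},Z_i^{(3)})$ converges weakly to the law of a fixed random tuple $(\omega,\zeta_1,\zeta_2,\zeta_3)$.
- **(M3)** $\mathbb P(\zeta_m^\top M\zeta_{m'}=0)=0$ for all $m\ne m'$ and all nonzero $r\times r$ matrices $M$.

Thus each factor has a part in a common $r$-dimensional space and an individual part, and the individual parts are nearly orthonormal. Condition (M3) holds if $(\zeta_1,\zeta_2,\zeta_3)$ has a density. For $r=1$ it only says that the $\zeta_m$ are almost surely nonzero.

The *core* is the $r\times r\times r$ tensor
$$S=\mathbb E[\omega\,\zeta_1\otimes\zeta_2\otimes\zeta_3].$$
Consider the power method on $S$ in the chosen order, identifying each unit vector with its negative. A fixed point $(x,y,z)$ is *attracting* if $S(x,y,z)\neq0$ and the derivative of the sweep there has spectral radius less than 1.

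We call $S$ *tame* if $r=0$, or if the following two conditions hold:

- Almost every start converges to an attracting fixed point.
- For every attracting fixed point $(x,y,z)$, the restriction of $S$ to $x^\perp\times y^\perp\times z^\perp$ is tame.

**Proposition 1.** *For $r=1$, every $S\ne0$ is tame in both orders. For every $r$, Lebesgue-almost every $S$ is tame in the sequential order.*

### 4.1 Performance Guarantees

**Theorem 1.** *Assume (M1)–(M3) and that $S$ is tame. Fix $\theta\in(0,1)$ and let $\ell=\lceil\theta k\rceil$. With probability $1-o(1)$, columns $r+1,\dots,k-\ell$ of the output recover distinct factors, each with error $O(\varepsilon^2+1/\ell)$. Moreover:*

1. *If $r=1$ and $|Z_i^{(m)}|\ge1/\gamma$ for all $i,m$, the same holds with $\ell=\lceil k^\theta\rceil$.*
2. *If $r=0$, all $k$ factors are recovered with error $O(\varepsilon^2)$.*

Neither the number of sweeps nor the error depends on $\sigma_m$. The weights can also be recovered, by the formula at the end of Appendix B.

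**Corollary 1.** *Let the weights lie in $[1,\gamma]$, fix $\theta\in(0,1)$, and use either order. With probability $1-o(1)$, Orth-ALS recovers all but $O(k^\theta)$ factors with error $k^{-\Omega(1)}$ in each of these cases:*

- *(a) Each factor matrix has i.i.d. entries from a fixed bounded law with nonzero mean and variance, and $k\le d^{1-\delta}$.*
- *(b) The factors are unit vectors, and all pairs in mode $m$ have the same inner product $c_m\in[c_0,1)$, for a fixed $c_0>0$.*

*It recovers all factors, with error $k^{-\Omega(1)}$, in this case:*

- *(c) The factors are unit vectors with $c_{\max}\le k^{-1-\delta}$, or are uniformly random unit vectors with $k\le d^{1-\delta}$.*

The three factor matrices in Corollary 1 may coincide.

### 4.2 Limits of the Tensor Power Method

No choice of start rescues the power method on these tensors.

**Theorem 2.** *Assume (M1)–(M3) with $r\ge1$, and fix $\theta>0$. Suppose $\|Z^{(2)}_i\|,\|Z^{(3)}_i\|\ge\theta$, and $y,z$ recover factor $i$ in modes 2 and 3 with error $\theta/(2\gamma)$. Then the coefficient vector of $T(\cdot,y,z)$ satisfies $\|\varphi\|_\infty=O(\|\varphi\|_1/k)$.*

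So the next iterate has error $\Omega(k)$ with respect to every factor. In cases (a) and (b) of Corollary 1, this applies to every $i$.

From a random start, much less coherence is enough to cause failure.

**Theorem 3.** *Fix $0<\delta\le1$. Run the power method in the simultaneous order from three independent random vectors.*

1. *If the factors are unit vectors with $c_{\max}\le k^{-1-\delta}$ and weights in $[1,\gamma]$, then with probability $1-o(1)$ it recovers a factor with error $O(k^{-2\delta})$ in $O(\log k)$ sweeps.*
2. *There is a symmetric tensor with equal weights and $c_{\max}\le k^{-1+\delta}$ on which, with probability $1-o(1)$, it converges to the direction of $\sum_iA_i$.*

## 5 Proof Overview: the Equal-Correlation Case

Take equal weights and $G=A^\top A=I+\sigma^2\mathbf 1\mathbf 1^\top$ in each mode. The first column converges to the direction of $A\mathbf 1$. After this direction is projected out, the Gram matrix of the factors is
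$$G-\frac{G\mathbf 1\mathbf 1^\top G}{\mathbf 1^\top G\mathbf 1}=I-\frac1k\mathbf 1\mathbf 1^\top .$$
The parameter $\sigma$ has disappeared.

Suppose that the factors outside a set $J$ have also been found exactly. The Gram matrix then becomes $\Pi_J-\mathbf 1_J\mathbf 1_J^\top/|J|$, which is that of a regular simplex. If the next orthogonalized column $q$ points to vertex $i$, then
$$T(\cdot,q,q)\ \propto\ A_i+\frac1{(|J|-1)^2}\sum_{l\in J\setminus\{i\}}A_l .$$
This is the original factor with error $1/(|J|-1)$, which explains the term $1/\ell$ in Theorem 1.

Three things are needed to turn this picture into a proof.

First, a random start must find a vertex, although worst-case bounds on the cross terms can exceed the signal. Changing the signs of two starting vectors changes the sign of every later iterate in those two modes. The cross terms therefore have mean zero, and Gaussian concentration controls them.

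Second, all phases must succeed, so each needs failure probability $o(1/k)$ on average. This requires breaking ties much finer than the cross terms. We show that the iteration expands a suitable perturbation of the start, so that the starts giving a long tie have small measure.

Third, errors must not accumulate across phases. The total error charged to any one factor is bounded by a telescoping sum of diagonal entries of the projected Gram matrices.

## 6 Conclusion

Orthogonalization changes which factors the iteration can recover. A few columns that find no factor create the incoherence that the others need.

Our results assume a noiseless tensor, fixed $r$, and a bounded weight ratio. They do not cover a vanishing core. For $r\ge2$, they do not cover symmetric tensors, and we have not determined which cores are tame in the simultaneous order. These cases are natural next steps.

## A Global convergence of a perturbed power method

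Number the successive values of one column by $n=3t+m$, for mode $m$ after sweep $t$. For $n\ge4$, value $n$ is computed from two *parents* $n',n''\in[n-5,n-1]$. In the simultaneous order these are the other two modes of the previous sweep. In the sequential order they are $n-1$ and $n-2$. The indices $1,2,3$ are *initial*, except that we discard the unused index 1 in the sequential order.

Put $D_n=2^{\lceil n/3\rceil}$ in the simultaneous order and $D_n=((1+\sqrt5)/2)^n$ in the sequential order. In both cases
$$D_n=D_{n'}+D_{n''},\qquad D_n\le D_{n+1}\le2D_n,\qquad D_n\ge2^{n/3}.$$
By induction, at most $D_n/D_p$ paths lead from $n$ to $p$ by repeatedly passing to a parent.

The next two elementary lemmas are proved in Appendix D.

**Lemma 1.** *Every solution of $L_n=L_{n'}+L_{n''}$ has the form $L_n=sD_n+b_n$. Here $s$ is a linear combination of the initial values with fixed positive coefficients, and $\sup_n|b_n|\le C\max_{n\ \rm initial}|L_n|$.*

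**Lemma 2.** *Let $\eta$ be sufficiently small and $3\le N\le\eta^{-1/4}$. Let $z_n\in[0,2]$ for $n\le N$. Suppose $|z_n-e^{t_0D_n}|\le\eta$ for initial $n$, and $|z_n-z_{n'}z_{n''}|\le\eta$ otherwise. Then for some $t$, $|z_n-e^{tD_n}|\le\eta^{1/100}$ for all $n\le N$.*

**Proposition 2.** *Fix $K,\gamma\ge1$ and $0<\delta\le1$. Let $\emptyset\ne J\subseteq[k]$, $w\in[1,\gamma]^k$ and $k^{-1}\le\rho\le k^{-\delta}$. Let $G_1,G_2,\dots$ be deterministic positive semidefinite matrices with*
$$\|G_n\|\le K,\qquad\|G_n-\Pi_J\|_{\rm row}\le\rho. \tag{1}$$
*With independent standard Gaussian vectors $g_n$, set*
$$u_n=G_n^{1/2}g_n\quad(n\text{ initial}),\qquad u_n=G_n(w\circ u_{n'}\circ u_{n''})\quad(n\ge4). \tag{2}$$
*For large $k$, with probability at least $1-k^{-3/2}-(3/\log k)^{|J|}$, there is $i_*\in J$ such that for every $n\ge20\log_2k$,*
$$u_n\propto e_{i_*}+v_n,\qquad v_{n,i_*}=0,\qquad\|v_n\|_2\le3\rho. \tag{3}$$

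*Proof.* Let $W=\operatorname{diag}(w)$. Let $B_n=WG_n^{1/2}W^{-1}$ for initial $n$, and $B_n=WG_nW^{-1}$ otherwise. Write $B_n=\Pi_J+E_n$. Then
$$\|B_n\|\le C,\qquad\|E_n\|_{\rm row}\le\gamma k^{-\delta/2}.$$
For initial $n$, this uses $\|(G_n^{1/2}-I)e_i\|\le\|(G_n-I)e_i\|$ for $i\in J$, and $\|G_n^{1/2}e_i\|^2\le\rho$ for $i\notin J$.

For any *scale* $s\in\mathbb R$, the vectors $\beta_n=e^{-sD_n}Wu_n$ satisfy
$$\beta_n=B_nx_n,\qquad x_n=\begin{cases}e^{-sD_n}Wg_n&n\text{ initial},\\ \beta_{n'}\circ\beta_{n''}&n\ge4.\end{cases} \tag{4}$$

Put $\eta=k^{-\delta/4}$ and $\tau=\eta^{1/100}$. Let $n_1$ and $N$ be the first indices with $D_{n_1}\ge\log^4k$ and $D_N\ge k^7$. Let $n_0=n_1+\lceil100/\delta\rceil$. Thus $n_0=O(\log\log k)$ and $N=O(\log k)$.

**Step 1: the unperturbed iteration.** Let $\bar\beta_n$ solve (4) with all $E_n=0$. It vanishes outside $J$. For $i\in J$, Lemma 1 applied to logarithms gives
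$$|\bar\beta_{n,i}|=e^{(s_i-s)D_n}h_{n,i},\qquad h_{n,i}=h_{n',i}h_{n'',i}.$$
Here $s_i$ and $h_{n,i}$ depend only on the initial values $w_i|g_{n,i}|$. Define
$$s_*=\max_{i\in J}s_i,\qquad \Lambda=\{i\in J:s_i\ge s_*-\log^{-2}k\}.$$

Except with probability $k^{-3}+(3/\log k)^{|J|}$, the following hold:

- All $|g_{n,i}|$ are at most $\log k$.
- Some $i\in J$ has all its initial $|g_{n,i}|$ at least $1/\log k$.
- $|\Lambda|\le5\log^2k$.

Only the last needs an argument, and we may assume $|J|>5\log^2k$. Choose $x$ with $\sum_{i\in J}\mathbb P(s_i\ge x)=\log^2k$. Multiplying the Gaussians of coordinate $i$ by a suitable $1+O(\log^{-2}k)$ raises $s_i$ by $\log^{-2}k$. On the ball of squared radius $30\log k$, it increases their density by a factor of at most 2. Hence
$$\mathbb P(s_i\ge x-\log^{-2}k)\le2\,\mathbb P(s_i\ge x)+k^{-10}.$$
The $s_i$ are independent. Chernoff bounds give $s_*\ge x$ and $|\Lambda|\le5\log^2k$, except with probability $e^{-\Omega(\log^2k)}$.

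On these events $|s_*|=O(\log\log k)$. Since the coefficients in Lemma 1 are positive, the initial values of each $i\in\Lambda$ satisfy $|\log|g_{n,i}||=O(\log\log k)$. So there is a deterministic $R=\log^Ck\ge\log^2k$ such that
$$R^{-1}\le h_{n,i}\le R\quad(i\in\Lambda),\qquad|\bar\beta_{n,i}|\le Re^{(s_*-s-\log^{-2}k)D_n}\quad(i\notin\Lambda). \tag{5}$$
For the second bound, increase the initial values $w_i|g_{n,i}|$ toward $\gamma\log k$ until $s_i$ reaches $s_*-\log^{-2}k$. This can only increase the monomial $|\bar\beta_{n,i}|$, and the first bound then applies.

**Step 2: the early cross terms are small.** Fix a deterministic $s$ with $|s|=O(\log\log k)$. Modify (4) by clipping the entries of $\beta_{n'}$ and $\beta_{n''}$ to $[-2R,2R]$ before multiplying them. Each step multiplies the Euclidean Lipschitz constant, as a function of the Gaussians, by at most $CR$. Thus $x_n$ is $k^{o(1)}$-Lipschitz for $n\le n_0$.

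Clipping is odd. By induction, negating the starting vectors of two modes negates $x_n$ in those modes and preserves it in the third. Each entry of $E_nx_n$ therefore has mean zero and Lipschitz constant at most $k^{-\delta/2+o(1)}$.

An $L$-Lipschitz function of standard Gaussians deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$. So, except with probability $k^{-3}$,
$$\|E_nx_n\|_\infty\le k^{-\delta/3}\qquad(n\le n_0)$$
holds simultaneously for all multiples $s$ of $1/k$ in the stated range. Let $\mathcal E$ be the intersection of this event with those of Step 1. We work on $\mathcal E$.

Take $s=\bar s$, the value $s_*$ rounded up to a multiple of $1/k$. By (5), $\|\bar\beta_n\|_\infty\le R$. Induction gives
$$\|\beta_n-\bar\beta_n\|_\infty\le(CR)^nk^{-\delta/3}\le\eta/2\qquad(n\le n_0).$$
Hence clipping never acts, and these bounds hold for the actual iteration.

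For $n_1\le n\le n_0$, (5) now gives $|\beta_{n,i}|\le\eta$ outside $\Lambda$. Thus, for $n_1+5\le n\le n_0$,
$$\|\beta_n\|_2\le C\big(R^2\sqrt{|\Lambda|}+\eta\|\beta_{n'}\|_2\big)\le R^3/4+k^{-\delta/5}\|\beta_{n'}\|_2 .$$
Starting from the bound $2R\sqrt k$, we obtain $\|\beta_n\|_2\le R^3$ for $n_0-5<n\le n_0$.

**Step 3: one scale for the whole trajectory.** For $i\in\Lambda$, let $z_{n,i}=|\beta_{n,i}|/h_{n,i}$. The maximum of $z_{n,i}$ over $n\le N$ and $i\in\Lambda$ decreases continuously from $\infty$ to $0$ as $s$ increases. From now on, choose $s$ so that this maximum equals 2.

At scale $\bar s$, the coordinate attaining $s_*$ has $z_{n_0,i}=1+o(1)$. Therefore $e^{(\bar s-s)D_n}\le3$ for $n\le n_0$, and the upper bounds of Step 2 lose at most a factor 3. We claim that
$$\|\beta_n\|_\infty\le6R,\qquad\|E_nx_n\|_\infty\le3k^{-\delta/3}\qquad(n\le N), \tag{6}$$
$$\|\beta_n\|_2\le3R^3,\qquad|\beta_{n,i}|\le3\eta\ \text{ for }i\notin\Lambda\qquad(n_0-5<n\le N). \tag{7}$$
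These hold up to $n_0$. Entries in $\Lambda$ are at most $2R$ by the choice of $s$. So for $n>n_0$, induction gives $\|x_n\|_2\le4R^2\sqrt{|\Lambda|}+9\eta R^3$. This yields the bounds on $\|\beta_n\|_2$ and $\|E_nx_n\|_\infty$. Entries outside $\Lambda$ are then at most $9\eta^2+3k^{-\delta/3}\le3\eta$, which proves the claim.

By (5) and (6), Lemma 2 applies to each $i\in\Lambda$. It gives numbers $t_i$ with
$$|z_{n,i}-e^{t_iD_n}|\le\tau\qquad(n\le N). \tag{8}$$
Since the maximum of the $z_{n,i}$ is 2, every $t_i$ is at most $2k^{-7}$, and some $t_{i_*}$ is positive. In particular,
$$z_{n,i}\le1+2\tau\qquad(i\in\Lambda,\ D_n\le k^4). \tag{9}$$

Call distinct $a,b\in\Lambda$ *tied* if $z_{n,a}$ and $z_{n,b}$ are within $2\tau$ of 1 whenever $D_n\le k^4$. If no pair is tied, then (8) shows that $t_i<-k^{-5}$ for all $i\in\Lambda\setminus\{i_*\}$.

**Step 4: ties are rare.** Fix $a\ne b$. Consider the curve of starts obtained by replacing $g_{n,a}$ with $e^{tD_n}g_{n,a}$ for each initial $n$. This adds $t$ to $s_a$ and changes none of the $h_{n,i}$. Suppose that the starts at parameters $0$ and $t$ both lie in $\mathcal E$ and both have $a,b$ tied. We claim that $|t|\le k^{-4}$.

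The ratio $z_{n,a}/z_{n,b}$ does not depend on the scale. For both starts it equals $1+O(\tau)$ whenever $D_n\le k^4$. Taking $n$ initial gives $|t|=O(\tau)$. Suppose $|t|>k^{-4}$, and let $n_*$ be the last index with $|t|D_{n_*}\le\sqrt\tau$. Then $D_{n_*}\le k^4$ and $|t|D_{n_*}\ge\sqrt\tau/2$.

Use the scale of the first start for both trajectories, and write them as $\beta_n$ and $\beta_n+\chi_n$. Put $\xi_n=\chi_n-tD_n\beta_{n,a}e_a$. We prove by induction that
$$\|\xi_n\|_\infty\le\tau^{1/4}|t|D_n\qquad(n\le n_*). \tag{10}$$

For initial $n$, we have $\chi_n=(e^{tD_n}-1)x_{n,a}B_ne_a$. Hence $f_n:=\xi_n$ satisfies $\|f_n\|_\infty\le CR\sqrt\tau|t|D_n$. For $n\ge4$, we have $\chi_n=B_ny_n$, where
$$y_n=\beta_{n'}\circ\chi_{n''}+\beta_{n''}\circ\chi_{n'}+\chi_{n'}\circ\chi_{n''}.$$
Using $D_n=D_{n'}+D_{n''}$, we get
$$\xi_n=\Pi_J(\beta_{n'}\circ\xi_{n''}+\beta_{n''}\circ\xi_{n'})+f_n, \tag{11}$$
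$$f_n=E_ny_n+\Pi_J(\chi_{n'}\circ\chi_{n''})-tD_n(E_nx_n)_a\,e_a .$$

Assume (10) before time $n$. Then $\|\chi_p\|_\infty\le3R|t|D_p\le3R\sqrt\tau$ for $p<n$. For $p\le\min(n,n_0)$, each step multiplies the Euclidean size of $\chi$ by at most $CR$, so $\|y_p\|_2\le k^{o(1)}|t|$. For $n_0<p\le n$, (7) gives
$$\|y_p\|_2\le9R^4|t|D_p+3R\sqrt\tau\,\|\chi_{p'}\|_2 .$$
Since $R\sqrt\tau=o(1)$, it follows that $\|y_p\|_2\le k^{o(1)}|t|D_p$ uniformly for $p\le n$. Therefore
$$\|f_p\|_\infty\le k^{o(1)}\sqrt\tau\,|t|D_p\qquad(p\le n).$$

Now expand coordinate $i$ of (11) as a sum over paths. A step from $p$ to one parent $p'$ carries the factor $\beta_{p'',i}$ of the other parent.

- If $i\in\Lambda$, this factor has size at most $(1+2\tau)h_{p,i}/h_{p',i}$ by (9). The product along a path telescopes and is at most $2R^2$.
- If $i\notin\Lambda$, the product is at most $(6R)^{n_0}=k^{o(1)}$ by (6) and (7).

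Hence
$$\|\xi_n\|_\infty\le k^{o(1)}\sum_{p\le n}\frac{D_n}{D_p}\|f_p\|_\infty\le k^{o(1)}\sqrt\tau\,|t|D_n,$$
which proves (10).

Both $|\beta_{n_*,a}|$ and $|\beta_{n_*,b}|$ are at least $1/(2R)$. By (10), the two values of $z_{n_*,a}/z_{n_*,b}$ differ by a factor $1+(1+o(1))tD_{n_*}$. This is impossible, because both values are $1+O(\tau)$. The claim follows.

Condition on the signs of the $g_{n,a}$ and on all other Gaussians. The variables $\log|g_{n,a}|$ have a bounded density. In these variables, the event that $\mathcal E$ holds and $a,b$ are tied lies in a cube of side $O(\log\log k)$. By the claim, it meets each line in direction $(D_n)_{n\ \rm initial}$ in a set of diameter $O(k^{-4})$. By Fubini's theorem its probability is at most $k^{-4+o(1)}$. Summing over pairs gives $k^{-2+o(1)}$.

**Step 5: local convergence.** Suppose that $\mathcal E$ holds and no pair is tied. At the first five indices with $D_n\ge k^6$, (7) and (8) give $u_n\propto e_{i_*}+v_n$, where
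$$v_{n,i_*}=0,\qquad\|v_n\|_\infty\le\tau k^{o(1)},\qquad\|v_n\|_2\le k^{o(1)}.$$
At later indices,
$$u_n\propto G_n(e_{i_*}+\Delta_n),\qquad\Delta_n=(w/w_{i_*})\circ v_{n'}\circ v_{n''}. \tag{12}$$
Since $G_n$ is symmetric, $\|G_ne_{i_*}-e_{i_*}\|_2\le\rho$. So whenever $\|\Delta_n\|_2=o(1)$,
$$\|v_n\|_2\le2\rho+2K\gamma\|v_{n'}\circ v_{n''}\|_2 .$$
By induction, $\|v_n\|_2\le\sqrt\tau$ at all these later indices. Five steps on, we have $\|v_n\|_2\le2\rho+2K\gamma\sqrt\tau\|v_{n'}\|_2$. As $\rho\ge1/k$, the bound $3\rho$ holds permanently after $O(1/\delta)$ more steps. The total number of steps is at most $18\log_2k+O(1/\delta)$. ∎

## B Proof of convergence for Orth-ALS

Consider column $j$ from the start of phase $j$. At time $n$, let $q_n$ be its orthogonalized value, and let $P_n$ project onto the orthogonal complement of the first $j-1$ columns. Put $u_n=A^\top q_n$ and $G_n^{(j)}=A^\top P_nA$.

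Later columns never affect earlier ones. So the entire sequence $G^{(j)}_n$ is determined by the randomness of phases $1,\dots,j-1$. Conditional on that randomness, $(u_n)$ has the law (2), up to scalar multiples.

In particular, the law of the coefficient vectors depends on the factors only through their Gram matrices. We may therefore take
$$A=\begin{pmatrix}\sigma Z^\top\\H^{1/2}\end{pmatrix}\in\mathbb R^{(r+k)\times k},$$
and view $S$ as a tensor on the first $r$ coordinates.

**Lemma 3.** *Assume the hypotheses of Theorem 1 with $r\ge1$, and take $\ell$ as in that theorem. There is a constant $C_0$ such that the following holds with probability $1-o(1)$, in every mode, from the end of phase $r$ onward. The coefficient vectors of the first $r$ columns can be scaled to form a matrix $\Phi_0\in\mathbb R^{k\times r}$ with*
$$\max_{i,l}|(\Phi_0)_{il}|\le C_0,\qquad s_{\min}(Z^\top\Phi_0)\ge\frac k{C_0},\qquad s_{\min}(\Pi_J\Phi_0)\ge\frac{\sqrt{|J|}}{C_0} \tag{13}$$
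*for every $J$ with $|J|\ge\ell$.*

*Proof.* Let $\hat T=T/(k\sigma_1\sigma_2\sigma_3)$. Splitting each factor into its two blocks gives eight terms. The term involving only the matrices $Z^{(m)}$ tends to $S$. Up to the order of modes, every other term has the form $k^{-1}\sum_iH^{1/2}e_i\otimes M_i$ with $\|M_i\|_F\le C$. Its Frobenius norm is $O(k^{-1/2})$. Thus $\|\hat T-S\|_F\to0$.

Choosing attracting fixed points successively, as in the definition of tameness, produces orthonormal bases $(x_l),(y_l),(z_l)$ of $\mathbb R^r$. There are finitely many choices, since attracting fixed points are isolated points of a semialgebraic set. We show by induction on $j\le r$ that, with probability $1-o(1)$, the first $j$ orthogonalized columns stay within $o(1)$ of such a choice, up to signs. This holds from the last three sweeps of phase $j$ onward.

Condition on the first $j-1$ columns behaving in this way, and let $S'$ be the corresponding restriction of $S$. Column $j$ is updated by contracting the tensors $\hat T(P_n\cdot,P_{n'}\cdot,P_{n''}\cdot)$, with the modes suitably ordered. These differ from $S'$ by tensors $U_n$ with $\sup_n\|U_n\|_F=o(1)$.

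Represent the fresh starts by standard Gaussian vectors. They are independent of the $U_n$, and
$$\mathbb E\|U_n(\cdot,g,g')\|^2=\mathbb E\|U_n(\cdot,\cdot,g)\|_F^2=\|U_n\|_F^2.$$
So the first sweep agrees, up to $o(1)$ in probability, with a sweep on $S'$ from a Gaussian start. Later sweeps act on unit vectors, so their perturbations are uniformly $o(1)$.

By tameness and continuity, after a sufficiently large fixed number of sweeps, the column is in any prescribed neighborhood of an attracting fixed point with probability arbitrarily close to 1. Near that point the unperturbed sweep is a contraction in a suitable norm. Uniformly small perturbations therefore keep the column there forever. This completes the induction.

In mode 1, after scaling the columns, we consequently have
$$(\Phi_0)_{il}=w_i\langle Z_i^{(2)},y_l\rangle\langle Z_i^{(3)},z_l\rangle+o(1)$$
uniformly. The other modes are analogous. This gives the first bound in (13). Column $l$ of $Z^{(1)\top}\Phi_0/k$ is $S(\cdot,y_l,z_l)+o(1)$. The limiting matrix is triangular in the basis $(x_l)$ with nonzero diagonal, which gives the second bound.

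In case 1 of Theorem 1, the entries of $\Phi_0$ are bounded away from zero, so the third bound is immediate. Otherwise $\ell\ge\theta k$. If the third bound failed for every constant, then along a subsequence there would be unit vectors $\xi_k\to\xi$ and sets $|J_k|\ge\theta k$ with $\|\Pi_{J_k}\Phi_0\xi_k\|^2=o(k)$. Put $M=\sum_l\xi(l)\,y_lz_l^\top\ne0$. Weak convergence would give $\mathbb P(|\zeta_2^\top M\zeta_3|\le\kappa)\ge\theta$ for every $\kappa>0$, contradicting (M3). ∎

The next lemma shows that these $r$ columns remove the coherence.

**Lemma 4.** *Partition $[k]=F\cup J$ with $J\neq\emptyset$, and let $I_F$ have columns $e_i$, $i\in F$. Let $\Phi=[\Phi_0,\ I_F+\Delta]$, where $\Phi_0$ satisfies (13) for this $J$. Suppose that $\|\Delta\|$ and the absolute row sums of $\Delta$ are $o(1)$. Let $P$ project onto the orthogonal complement of the range of $A\Phi$, and put $G'=A^\top PA$. Then*
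$$\|G'\|\le C_1,\qquad\|G'-\Pi_J\|_{\rm row}\le C_1\big(\varepsilon+\|\Delta\|+|J|^{-1/2}\big),$$
*where $C_1\ge1$ depends only on $C_0,r,\gamma$. If $r=0$, then $\Phi_0$ and the term $|J|^{-1/2}$ are absent.*

*Proof.* Let $\rho_0=\varepsilon+\|\Delta\|+|J|^{-1/2}$, omitting the last term if $r=0$. Let $\Delta_F$ and $(\Phi_0)_F$ denote the rows indexed by $F$. Without changing the range of $\Phi$, we can replace $\Phi_0$ by
$$\Phi_0-(I_F+\Delta)(I+\Delta_F)^{-1}(\Phi_0)_F .$$
This matrix vanishes on $F$. By the row sum bound, its entries on $J$ differ from those of $\Phi_0$ by $o(1)$. By (13), its range has an orthonormal basis $U$, supported on $J$, with $\|U\|_{\rm row}\le C|J|^{-1/2}$.

The matrix $[U,I_F]$ has orthonormal columns, and $\Phi$ has the same range as $[U,I_F+\Delta]$. So $\Phi$ has full column rank. The projector $P_0$ onto the orthogonal complement of its range satisfies
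$$\|P_0-(\Pi_J-UU^\top)\|\le2\|\Delta\|.$$

Define $H'=H-H\Phi(\Phi^\top H\Phi)^{-1}\Phi^\top H$. Then $x^\top H'x$ is the minimum of $(x-f)^\top H(x-f)$ over $f\in\operatorname{range}\Phi$. Hence $(1-\varepsilon)P_0\preceq H'\preceq(1+\varepsilon)P_0$, and
$$\|H'\|\le2,\qquad\|H'-\Pi_J\|_{\rm row}\le C\rho_0 .$$
This proves the case $r=0$, where $G'=H'$.

In general, the minimizing residual $x_\perp=H^{-1}H'x$ is $H$-orthogonal to the range of $\Phi$. Therefore
$$x^\top G'x=x^\top H'x+\min_{f\in\operatorname{range}\Phi}\Big(f^\top Hf+\sigma^2\|Z^\top(x_\perp-f)\|^2\Big).$$
Solving this least squares problem gives
$$G'=H'+YM^{-1}Y^\top,\qquad Y=H'H^{-1}Z,\qquad M=\sigma^{-2}I+Z^\top\Phi(\Phi^\top H\Phi)^{-1}\Phi^\top Z .$$

Replacing $\Phi$ by its original block $\Phi_0$ can only decrease $M$. So the first two bounds in (13) give $M\succeq(k/C)I$. Also $\|Z\|\le\gamma\sqrt k$, so $\|Y\|\le C\sqrt k$ and $\|Y\|_{\rm row}\le\gamma+C\rho_0\sqrt k$. Thus $YM^{-1}Y^\top$ has operator norm $O(1)$ and rows of norm $O(k^{-1/2}+\rho_0)=O(\rho_0)$. ∎

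**Proof of Theorem 1.** Condition on the event of Lemma 3 if $r\ge1$. Put $\rho=2C_1(\varepsilon+\ell^{-1/2})$, or $\rho=2C_1\varepsilon$ if $r=0$. In all cases $k^{-1}\le\rho\le k^{-\delta'}$ for a fixed $\delta'>0$ and large $k$.

Let $J_j$ be the set of factors not recovered by columns $r+1,\dots,j-1$. We prove two statements by induction on $j$, for $r<j\le k-\ell$, or for all $j\le k$ if $r=0$.

- **(A)** From the start of phase $j$ onward, $G_n^{(j)}$ satisfies (1) with $J=J_j$ and $K=C_1$.
- **(B)** From the last four sweeps of phase $j$ onward, column $j$ satisfies (3) for some $i_j\in J_j$.

Proposition 2 shows that (A) implies (B), except with conditional probability $k^{-3/2}+(3/\log k)^{|J_j|}$. The sizes $|J_j|$ are distinct positive integers, so these probabilities sum to $o(1)$. It remains to deduce (A) for $j$ from both statements for earlier columns.

By (12), columns $r+1,\dots,j-1$ have coefficient matrix $I_F+\Delta$ after scaling, where $F=[k]\setminus J_j$. By Cauchy–Schwarz, every absolute column sum of $\Delta$ is at most $9\gamma\rho^2$. At time $n$, the absolute sum of row $i$ is at most
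$$\gamma\max_{p\in\{n',n''\}}\ \sum_{r<l<j,\ i_l\ne i}\big(v^{(l)}_{p,i}\big)^2, \tag{14}$$
where $v^{(l)}$ belongs to column $l$.

Fix $p$ and omit it from the notation. Let $u^{(l)}=A^\top Q_l$, and let $\varphi=e_{i_l}+O(\rho^2)$ be the scaled coefficient vector of that column. Then
$$u^{(l)}=\pm\frac{G^{(l)}\varphi}{\sqrt{\varphi^\top G^{(l)}\varphi}},\qquad G^{(l+1)}=G^{(l)}-u^{(l)}u^{(l)\top}.$$
The first identity and (A) give $|u^{(l)}_{i_l}|=1+o(1)$. The second then gives
$$\big(v_i^{(l)}\big)^2\le2\big(G^{(l)}_{ii}-G^{(l+1)}_{ii}\big).$$

For $r<l<j$, the entry $G^{(l)}_{ii}$ is within $\rho$ of 1 while $i\in J_l$, and is at most $\rho$ afterward. The sum in (14) omits the step at which $i$ leaves $J_l$. Its terms with $l<j-1$ therefore telescope to at most $2(2\rho+\rho)$. The term $l=j-1$ is at most $9\rho^2$ by (B).

So all absolute row sums of $\Delta$ are at most $7\gamma\rho$. The operator norm is at most the geometric mean of the largest row and column sums, so $\|\Delta\|\le8\gamma\rho^{3/2}$. Lemma 4 now gives
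$$\|G_n^{(j)}-\Pi_{J_j}\|_{\rm row}\le\rho/2+8\gamma C_1\rho^{3/2}\le\rho,$$
which proves (A). The indices $i_j$ are distinct, and each column has error at most $9\gamma\rho^2$. ∎

**Proof of Corollary 1.** By passing to subsequences, we may assume that the empirical law of the weights converges.

For (a), scale each matrix so that $A=(\mu\mathbf 1\mathbf 1^\top+N)/\sqrt d$, where $N$ has bounded i.i.d. entries of mean 0 and variance 1. With $e=\mathbf 1/\sqrt d$, take $\sigma=1$, $Z=A^\top e$ and $H=N^\top(I-ee^\top)N/d$. With probability $1-o(1)$, all $Z_i$ equal $\mu+o(1)$ and $\|N^\top e\|^2=O(k)$. Also $\|N^\top N/d-I\|=O(\sqrt{k/d})$ with probability $1-o(1)$ (Vershynin, 2012, Theorem 5.39). The core is nonzero, so case 1 of Theorem 1 applies with a smaller $\delta$ and a larger $\gamma$.

For (b), scaling gives $A^\top A=I+\frac{c_m}{1-c_m}\mathbf 1\mathbf 1^\top$. Take $H=I$ and $Z=\sqrt{c_0/(1-c_0)}\,\mathbf 1$.

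For (c), take $r=0$. We always have $\|A^\top A-I\|\le kc_{\max}$. For uniformly random unit vectors, this norm is $O(\sqrt{k/d})$ with probability $1-o(1)$ (Vershynin, 2012, Theorem 5.58). ∎

**Recovering the weights.** Let $(q_1,q_2,q_3)$ be a final orthogonalized column that has found factor $i$. By (3),
$$T(q_1,q_2,q_3)=(1+O(\rho^3))\,w_i\prod_m\langle A_i^{(m)},q_m\rangle.$$
Together with (12), this gives
$$\frac{T(\cdot,q_2,q_3)\otimes T(q_1,\cdot,q_3)\otimes T(q_1,q_2,\cdot)}{T(q_1,q_2,q_3)^2}=(1+O(\rho^3))\,w_i\bigotimes_mA^{(m)}(e_i+\Delta^{(m)}),$$
with $\|\Delta^{(m)}\|_1\le9\gamma\rho^2$. For coherent factors, this replaces the weight estimate of Sharan and Valiant.

## C Proofs for the tensor power method

**Proof of Theorem 2.** Scale $y$ so that $y=A^{(2)}(e_i+\Delta)$. Then
$$\sigma_2^{-2}A^{(2)\top}y=Z^{(2)}p+\sigma_2^{-2}H^{(2)}(e_i+\Delta),\qquad p=Z_i^{(2)}+Z^{(2)\top}\Delta.$$
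Here $\theta/2\le\|p\|\le2\gamma$, and the term involving $H^{(2)}$ has Euclidean norm at most 3. The same holds for $z$, with a vector $p'$.

After scaling, $\varphi$ therefore has bounded entries, and it differs from $w\circ Z^{(2)}p\circ Z^{(3)}p'$ by $O(\sqrt k)$ in $\ell_1$. By (M2),
$$\|\varphi\|_1/k=\mathbb E\big[\omega\,|\langle\zeta_2,p\rangle\langle\zeta_3,p'\rangle|\big]+o(1),$$
uniformly over the compact range of $(p,p')$. By (M3) and continuity, the expectation is bounded away from zero on that range. ∎

**Proof of Theorem 3.** Part 1 is Proposition 2 with $J=[k]$ and $\rho=k^{-\delta}$, together with (12).

For part 2, take $w=\mathbf 1$ and $G=I+(K/k)\mathbf 1\mathbf 1^\top$ with $K=k^\delta$. Index the iterates by the sweep $t$, and do not normalize them. Then $u_0^{(m)}=G^{1/2}g_m$ and
$$\varphi^{(1)}_{t+1}=u_t^{(2)}\circ u_t^{(3)},\qquad\mu^{(1)}_{t+1}=K\operatorname{mean}(\varphi^{(1)}_{t+1}),\qquad u^{(1)}_{t+1}=\varphi^{(1)}_{t+1}+\mu^{(1)}_{t+1}\mathbf 1,$$
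and likewise in the other modes.

Since $G^{1/2}-I$ has nonnegative entries, all these quantities are polynomials in the Gaussians with nonnegative coefficients. Write $\succeq$ for coefficientwise comparison. Gaussian monomials have nonnegative expectation, so the $L^2$ norm is monotone for $\succeq$ among such polynomials.

Let $\bar u_t$ be the iterates for $G=I$. For $t\ge1$ we have $u_t\succeq\bar u_t+\mu_t\mathbf 1$. Hence $u^{(2)}_{t+1}\succeq\mu_t^{(1)}\bar u_t^{(3)}$ and $u^{(3)}_{t+1}\succeq\bar u_t^{(1)}\circ\bar u_t^{(2)}$. This gives
$$\mu^{(1)}_{t+2}\succeq K\mu_t^{(1)}\operatorname{mean}\big((g_1\circ g_2\circ g_3)^{2^t}\big),\qquad\mu_1^{(1)}\succeq K\operatorname{mean}(g_2\circ g_3),$$
where the power is entrywise. Every monomial with even exponents has expectation at least 1. So for $j=\lceil1/\delta\rceil$,
$$\|\mu_{2j+1}\|_{L^2}\ge K^{j+1}/\sqrt k\ge\sqrt k. \tag{15}$$

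We use two standard facts about a nonzero polynomial $f$ of degree $D$ in standard Gaussians:

- Hypercontractivity: $\|f\|_{L^p}\le(p-1)^{D/2}\|f\|_{L^2}$ for $p\ge2$.
- Anti-concentration (Carbery and Wright, 2001): $\mathbb P(|f|\le\kappa\|f\|_{L^2})\le CD\kappa^{1/D}$.

All degrees below are bounded in terms of $\delta$.

Let $a_t$ be the $L^2$ norm of an entry of $u_t$. By symmetry it is the same for all entries and modes. We have $a_0\le2$, and entries of $\varphi_{t+1}$ have $L^2$ norm at most $Ca_t^2$. Put $c=2^{-2j-3}$. If $\|\mu_{t+1}\|_{L^2}\le k^ca_t^2$ for all $t\le2j$, then $a_{t+1}\le2k^ca_t^2$, and so $a_{2j+1}=O(k^{1/4})$. This contradicts (15), since $a_t\ge\|\mu_t\|_{L^2}$.

Thus $\|\mu_{t+1}\|_{L^2}>k^ca_t^2$ for some $t\le2j$. By the two facts, with probability $1-o(1)$, in all three modes,
$$|\mu_{t+1}|\ge k^{c/2}a_t^2,\qquad\|\varphi_{t+1}\|_\infty\le k^{c/4}a_t^2 .$$
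So each $u^{(m)}_{t+1}$ is a multiple of a vector within $k^{-c/4}$ of $\mathbf 1$ in $\ell_\infty$. Once this distance is at most $\kappa\le1/10$ in all modes, one sweep reduces it to at most $5\kappa/K$. The coefficient vectors therefore converge in direction to $\mathbf 1$. ∎

## D Proof of additional lemmas

**Proof of Lemma 1.** In the simultaneous order, the mean of the three values doubles in each sweep, and their deviations from the mean change sign. In the sequential order, let $\lambda=(1+\sqrt5)/2$. Then $L_n=s\lambda^n+s'(-\lambda)^{-n}$, with $s=(L_3+L_2/\lambda)/(\lambda^3+\lambda)$. ∎

**Proof of Lemma 2.** Consider first the recursion of Lemma 1 with a unit error inserted at time $p$. By that lemma, started at time $p$, the effect at time $n\ge p$ is $\kappa_pD_n+O(1)$ with $\kappa_p=O(1/D_p)$. The same formula holds for $n<p$, where the effect is zero. So errors of size at most $\nu$ at times up to $N$ change a solution by a multiple of $(D_n)$ plus $O(N\nu)$.

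Let $n_*$ be the first index with $z_{n_*}<\sqrt\eta$, or $N+1$ if there is none. Before $n_*$, the numbers $\log z_n$ satisfy the linear recursion and its initial conditions with errors at most $2\sqrt\eta$. Hence, for some $t$,
$$z_n=e^{tD_n}\big(1+O(\eta^{1/4})\big)\qquad(n<n_*).$$
If $n_*$ is initial, take $t=t_0$. This proves the bound before $n_*$.

If $n_*\le N$, the hypothesis at $n_*$ gives $e^{tD_{n_*}}\le4\sqrt\eta$. For $n\ge n_*-5$ we have $D_n\ge D_{n_*}/32$, and so $e^{tD_n}\le2\eta^{1/64}$. Put $\kappa=4\eta^{1/64}$. Then $z_n\le\kappa$ for every $n\ge n_*-5$ that is initial or precedes $n_*$. Since $\kappa^2+\eta\le\kappa$, this bound persists at all later indices. Finally, $\kappa\le\eta^{1/100}$ for small $\eta$. ∎

**Proof of Proposition 1.** For $r=1$, the state space modulo signs is a single point, so the first claim is immediate. We prove the second in three steps.

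*Generic restrictions are nondegenerate.* Let $V$ be the space of tensors $S'$ with
$$S'_{ljj}=S'_{jlj}=S'_{jjl}=0\qquad(l>j).$$
Its codimension is $3r(r-1)/2=\dim O(r)^3$. Let $V_0\subset V$ consist of the tensors for which, for some $j$, one of the slices $(S'_{abj})_{a,b\ge j}$, $(S'_{ajb})_{a,b\ge j}$, $(S'_{jab})_{a,b\ge j}$ is singular. Each determinant is $S'_{jjj}$ times the determinant of a block of unconstrained entries. So $V_0$ is a null subset of $V$.

Change of basis defines a smooth map $O(r)^3\times V\to\mathbb R^{r\times r\times r}$ between manifolds of equal dimension. By Sard's theorem, almost every $S$ is a regular value and lies outside the image of $O(r)^3\times V_0$. Fix such an $S$.

Take any orthonormal bases $(x_l),(y_l),(z_l)$ in which $S$ belongs to $V$. By regularity, the derivative of the constrained entries with respect to rotations of the bases is invertible. Group the constraints by $j$, and group the plane rotations by their smaller index. Rotations among indices larger than $j$ preserve the constraints of group $j$. So the derivative is block triangular.

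Its $j$th diagonal block is the Hessian, on the product of spheres, at $(x_j,y_j,z_j)$ of the restriction of $S$ to indices at least $j$. This Hessian is therefore nonsingular. The value there is nonzero and the three slices are invertible, because $V_0$ is avoided.

Any sequence of critical points of successive restrictions extends to such bases, by taking maxima of the remaining restrictions. So each restriction $\tilde S$ arising in the definition of tameness has only nondegenerate critical points, all with nonzero value. It also has an invertible slice in each mode.

*The iteration converges to a hyperbolic fixed point.* The map $(y,z)\mapsto(z,\tilde S(\cdot,y,z))$ on pairs of projective spaces is a diffeomorphism on the set where $\det\tilde S(\cdot,\cdot,z)\ne0$. This set has full measure. A sequential sweep is a composition of three maps of this kind. So almost every orbit is defined forever, and preimages of null sets are null.

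After the first update, the value $f=\tilde S(x,y,z)$ is positive and nondecreasing. Each update moves its unit vector by squared distance $2(1-f_{\rm old}/f_{\rm new})$, which tends to zero. All limit points are therefore critical. Since there are finitely many critical points, the orbit converges.

At the limit, write the negative Hessian as $\mathsf H=fI-L-L^\top$, with $L$ strictly block lower triangular. The derivative of a sweep is the Gauss–Seidel matrix $\mathsf J=(fI-L)^{-1}L^\top$. It satisfies the classical Ostrowski–Reich identity
$$\mathsf H-\mathsf J^\top\mathsf H\mathsf J=f\,(I-\mathsf J)^\top(I-\mathsf J).$$
The right side is positive definite, because $I-\mathsf J=(fI-L)^{-1}\mathsf H$ is invertible. Hence $\mathsf J$ has no eigenvalue of modulus 1.

*Unstable limits have probability zero.* A sweep ignores the old $x$, so its derivative as a map of $(y,z)$ has the same nonzero eigenvalues as $\mathsf J$. Suppose one of them has modulus greater than 1. Choose norms in which the derivative contracts the stable subspace and expands the unstable one.

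Consider two orbits that stay in a small neighborhood of the fixed point. If the unstable part of their difference exceeded the stable part, it would continue to do so and would grow geometrically, which is impossible. The starting points of such orbits therefore lie on a Lipschitz graph over the stable subspace, which is a null set. Taking countably many preimages shows that almost no orbit converges to this point.

Thus almost every orbit converges to an attracting fixed point. This holds for every restriction $\tilde S$, so $S$ is tame. ∎
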